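# Calmness of efficient solution maps for Lipschitz objectives with values in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong, Kruger and Yao obtained Fréchet coderivative conditions for the calmness of implicit multifunctions and efficient solution maps when the decision space $X$ and the image space $Y$ are Asplund. We prove conditions of this kind for every Banach space $Y$, provided that $X$ and $X^*$ are Asplund, which includes all reflexive $X$. They apply to locally Lipschitz objectives, and to inclusions whose nominal multifunction is a locally Lipschitz mapping plus a closed set. When the ordering cone has nonempty interior, we also give a criterion with no assumption on the efficient point multifunction. The hypothesis on $X$ is optimal: in every other Banach space this last criterion and the implicit multifunction theorem both fail for some space $Y$ of continuous functions. The main tool is a new subdifferential rule for maximum functions.

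**Key words.** Parametric vector optimization, efficient solution map, calmness, Fréchet coderivative, implicit multifunction, Asplund space.

**AMS subject classifications.** 49K40, 49J52, 90C29, 90C31, 46B22.

## 1 Introduction

This paper concerns the stability of vector optimization problems whose objectives take values in a general Banach space. We begin with the model.

Let $X$ and $Y$ be Banach spaces, $(P,d)$ a metric space, and $f:P\times X\to Y$. The space $Y$ is ordered by a pointed closed convex cone $K\ne\{0\}$.

**Definition 1.1** The set of *efficient points* of $A\subset Y$ is $\mathrm{Eff}_KA:=\{y\in A\mid (y-K)\cap A=\{y\}\}$.

The *efficient point multifunction* and the *efficient solution map* associated with $f$ are
$$\mathcal F(p):=\mathrm{Eff}_K\{f(p,x)\mid x\in X\},\qquad \mathcal S(p):=\{x\in X\mid f(p,x)\in\mathcal F(p)\}.\tag{1.1}$$
A multifunction $G:P\rightrightarrows X$ is *calm* at $(\bar p,\bar x)\in\mathrm{gph}\,G$ with modulus $\kappa$ if, for some neighborhood $V$ of $\bar x$ and all $p$ near $\bar p$,
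$$G(p)\cap V\subset G(\bar p)+\kappa d(p,\bar p)B_X .$$

Chuong, Kruger and Yao [5, Theorem 3.1] proved a Fréchet coderivative condition for the calmness of an implicit multifunction. They deduced the calmness of $\mathcal S$ in [5, Theorem 3.5]. Both results require $X$ and $Y$ to be Asplund, and the second also requires an upper Lipschitz estimate for $\mathcal F(p)-f(p,x)$. The assumption on $Y$ excludes $C[0,1]$, $\ell^\infty$ and $L^\infty[0,1]$, which are the usual image spaces for infinitely many criteria ordered by a cone with nonempty interior.

Finer conditions were later found by Zheng and Ng [21], Kruger [12], and Cuong and Kruger [6]. Their Fréchet versions still assume that both spaces are Asplund. In general Banach spaces one passes to larger coderivatives, such as Clarke's, which makes the conditions more restrictive. The directional criteria of Gfrerer and Outrata [10] and the recent analysis of $\mathcal S$ by Bao and Cao [1] treat finite-dimensional decision and image spaces.

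The work closest to ours is that of Mordukhovich and Nghia [14], who allow an arbitrary Banach image space in Lipschitzian cone constraints. The error in their subdifferential rule for supremum functions is small only in the weak* topology of $X^*$ (see also [15]). Their regularity estimates are obtained for finite-dimensional $X$.

We determine the decision spaces for which the restriction on $Y$ can be removed. They are exactly those for which *both $X$ and $X^*$ are Asplund*. For such $X$ and every Banach space $Y$ we prove the following.

- Theorem 3.1 of [5] holds when the nominal multifunction is a locally Lipschitz mapping plus a closed convex set. With a modified constant, the set may be nonconvex (Theorem 3.3). This gives a version of [5, Theorem 3.5] for locally Lipschitz objectives (Theorem 3.5).
- If $\mathrm{int}\,K\ne\emptyset$, the nominal objective is locally Lipschitz, and $f$ is calm in $p$ uniformly near $\bar x$, then a Fréchet coderivative condition on the nominal objective implies the calmness of $\mathcal S$. Nothing is assumed about $\mathcal F$ (Theorem 3.6).

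For every other $X$, for instance the Asplund space $c_0$, Theorems 3.3 and 3.6 are false (Theorem 3.8). Lipschitz continuity in $x$ is used throughout, so we do not supersede [5] for non-Lipschitz data in Asplund spaces.

Section 2 collects notation and known tools. Section 3 starts with the rule for maximum functions. It then treats implicit multifunctions and efficient solution maps, and closes with the converse and two examples.

## 2 Preliminaries and auxiliary results

Our notation follows [13]. The closed unit ball of $X$ is $B_X$, and $B_r(x):=x+rB_X$. We write $f_p:=f(p,\cdot)$ and use the convention $\inf\emptyset=\infty$.

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. For brevity, we call $X$ *doubly Asplund* if each of its separable subspaces has a separable second dual. Reflexive spaces and the James space are doubly Asplund, while $c_0$ is not.

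The space $X$ is doubly Asplund if and only if $X$ and $X^*$ are Asplund. Indeed, suppose the latter and let $Z\subset X$ be a separable subspace. Then $Z^*$ is separable, and it is Asplund as a quotient of $X^*$, so $Z^{**}$ is separable. Conversely, a doubly Asplund space is Asplund. Moreover, each separable subspace of its dual embeds in $Z^*$ for some separable $Z\subset X$, and therefore has a separable dual.

The *Fréchet subdifferential* $\widehat\partial\psi(x)$ consists of all $x^*\in X^*$ such that
$$\psi(u)\ge\psi(x)+\langle x^*,u-x\rangle-o(\|u-x\|).$$
The *Fréchet normal cone* $\widehat N(x;\Omega)$ is the subdifferential of the indicator function of $\Omega$. The *Fréchet coderivative* of $F:X\rightrightarrows Y$ is
$$\widehat D^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in\widehat N((x,y);\mathrm{gph}\,F)\}.$$
If $g:X\to Y$ is Lipschitz near $x$, the definitions give
$$\widehat D^*g(x)(y^*)=\widehat\partial\langle y^*,g\rangle(x).\tag{2.1}$$
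If, in addition, $D\subset Y$ is convex and $z\in D$, then $\widehat D^*(g+D)(x,g(x)+z)(y^*)$ equals the set (2.1) when $z$ minimizes $y^*$ over $D$, and is empty otherwise.

It also follows from the definition that every element of $\widehat\partial\psi(x)$ has norm at least $c$ if there are $\tau_j\downarrow0$ and points $u_j$ with
$$\|u_j-x\|\le\tau_j+o(\tau_j),\qquad \psi(u_j)\le\psi(x)-c\tau_j+o(\tau_j).\tag{2.2}$$

**Lemma 2.1** (Fuzzy sum rule [13, Theorem 2.33]). *Let $X$ be Asplund, let $\psi_1$ be Lipschitz and $\psi_2$ lower semicontinuous near $x$, and let $x^*\in\widehat\partial(\psi_1+\psi_2)(x)$. For every $\varepsilon>0$ there are $x_1,x_2\in B_\varepsilon(x)$ with $x^*\in\widehat\partial\psi_1(x_1)+\widehat\partial\psi_2(x_2)+\varepsilon B_{X^*}$.*

In particular, if $\psi_1$ is $\eta$-Lipschitz, then $x^*$ lies within $\eta+\varepsilon$ of an element of $\widehat\partial\psi_2(x_2)$.

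**Lemma 2.2** (Ekeland [8]). *Let $\psi$ be lower semicontinuous and bounded below on a complete metric space, let $\psi(x)<\infty$, and let $\eta>0$. There is a point $u$ that minimizes $\psi+\eta d(\cdot,u)$ and satisfies $\psi(u)+\eta d(u,x)\le\psi(x)$.*

These two lemmas give the well-known decrease principle.

**Lemma 2.3** *Let $X$ be Asplund, let $\psi$ be Lipschitz on an open set $U$, and suppose that all Fréchet subgradients of $\psi$ on $U$ have norm at least $c>0$. Then $\inf_{B_r(x)}\psi\le\psi(x)-cr$ whenever $B_r(x)\subset U$.*

**Proof.** Otherwise $\psi(x)-\inf_{B_r(x)}\psi<\eta r$ for some $\eta\in(0,c)$. The point given by Lemma 2.2 on $B_r(x)$ is then interior to this ball. Lemma 2.1 yields a subgradient of norm less than $c$. $\square$

We also use the following classical facts.

(F1) A space with separable dual has an equivalent norm that is Fréchet differentiable off the origin. A non-Asplund space has an equivalent norm that is nowhere Fréchet differentiable [7, Chapters I and II].

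(F2) Let $C\subset Y$ be closed and convex, $z\in C$, and $\langle y^*,z\rangle\le\inf_Cy^*+\varepsilon^2$. Then there are $z_1\in C\cap B_\varepsilon(z)$ and $y_1^*\in B_\varepsilon(y^*)$ such that $z_1$ minimizes $y_1^*$ over $C$ (Brøndsted–Rockafellar; see [16, Section 3]).

(F3) Let a real function on a product of two convex sets be convex in the first variable, and concave and continuous in the second. If the second set is compact, then $\inf\max=\max\inf$ [9].

(F4) The Borel probability measures on a bounded complete separable metric space form a complete space under the Wasserstein distance $W_1$ [20, Chapter 6]. Here $W_1(\nu,\mu)$ is the infimum of the mean distance over all couplings of $\nu$ and $\mu$. It is convex in $\nu$.

## 3 Calmness of the efficient solution map

In [5], Lemma 2.1 is applied in $X\times Y$, which is where $Y$ has to be Asplund. We shall apply it only in $X$ and in $X^*\times\mathbb R$. The image space will enter only through families of scalar functions.

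A *compact convex family* on an open set $U\subset X$ is a nonempty convex set of real functions on $U$ that have a common Lipschitz constant and form a compact set under pointwise convergence. The pointwise maximum of such a family $\Psi$ is denoted by $\max\Psi$.

**Lemma 3.1** *Let $X^*$ be separable. There is $\beta\ge1$, depending only on $X$, with the following property. Let $h$ be Lipschitz on an open set $U$, with $0\in\widehat\partial h(x_0)$ for some $x_0\in U$. Let $\mathcal Q$ be a compact convex family on $U$ with Lipschitz constant $M>0$ and $\max\mathcal Q\equiv0$. Then for every $v\in X^{**}$ and $\varepsilon>0$ there are $q\in\mathcal Q$, $x\in U$ and $x^*\in\widehat\partial(h+q)(x)$ such that*
$$\|x^*\|\le4\beta M,\qquad\langle v,x^*\rangle\le\varepsilon.$$

**Proof.** By (F1), fix a Fréchet smooth norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\beta\|\cdot\|$. We may assume that $x_0=0$ and $h(0)=0$. Choose $\eta\in(0,M/2]$ with $5\eta\|v\|\le\varepsilon$. Then choose a ball $B:=B_r(0)\subset U$ on which $h(u)\ge-\eta\|u\|$. For $\sigma>0$ put
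$$\rho(z):=3M\sqrt{|z|^2+\sigma^2}.$$
This function is convex and Fréchet differentiable, hence continuously differentiable. It satisfies $\rho(z)\ge3M\|z\|$ and $\|\nabla\rho(z)\|\le3\beta M$.

For a Borel probability measure $\mu$ on $B$ and a point $y\in B$, define
$$\Phi(\mu,y):=\max_{q\in\mathcal Q}\int\big[h(u)+q(u)+\rho(u-y)\big]\,d\mu(u)+2\eta\|y\|.$$
Choosing $q$ with $q(y)=0$ and using $h(u)\ge-\eta\|y\|-\eta\|u-y\|$, we obtain $\Phi(\mu,y)\ge\eta\|y\|$. For the Dirac measure at $0$ and $y=0$, the value of $\Phi$ is $3M\sigma$.

The function $\Phi$ is Lipschitz for the sum of $W_1$ and the norm distance, and this metric is complete by (F4). Apply Lemma 2.2 with the constant $\eta$, and from now on let $(\mu,y)$ be the resulting pair. Then
$$\|y\|\le3M\sigma/\eta.\tag{3.1}$$

We first vary the measure. Put $h_q:=h+q+\rho(\cdot-y)$. The choice of $(\mu,y)$ gives
$$\inf_\nu\max_{q\in\mathcal Q}\Big[\int h_q\,d\nu+\eta W_1(\nu,\mu)\Big]=\max_{q\in\mathcal Q}\int h_q\,d\mu.$$
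The bracket is convex in $\nu$ and affine in $q$. It is continuous in $q$ by dominated convergence, since $\mathcal Q$ is metrizable when $X$ is separable. By (F3), there is a single $q\in\mathcal Q$ such that
$$\int h_q\,d\nu+\eta W_1(\nu,\mu)\ge\int h_q\,d\mu\quad\text{for all }\nu.\tag{3.2}$$
It follows that
$$h_q(u)\le h_q(u')+\eta\|u'-u\|\quad\text{for all }u\in\mathrm{supp}\,\mu,\ u'\in B.\tag{3.3}$$
Indeed, a violation of (3.3) would persist, with the same $u'$, on a neighborhood of $u$. Moving the mass of that neighborhood to $u'$ would contradict (3.2).

Taking $u'=y$ in (3.3) gives
$$M\|u-y\|\le h(y)+\eta\|y\|+3M\sigma\quad\text{for all }u\in\mathrm{supp}\,\mu.$$
Together with (3.1), this shows that $y$ and $\mathrm{supp}\,\mu$ lie in the interior of $B$ when $\sigma$ is small enough. Fix such a $\sigma$.

We now vary the point. The function $y'\mapsto\int\rho(u-y')\,d\mu(u)$, plus a $3\eta$-Lipschitz function, has a local minimum at $y$. Differentiating under the integral, we get
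$$\Big\|\int\nabla\rho(u-y)\,d\mu(u)\Big\|\le3\eta.$$
This is a Bochner integral in $X^*$, so it commutes with $v$. Hence $\langle v,\nabla\rho(u-y)\rangle\ge-3\eta\|v\|$ for some $u\in\mathrm{supp}\,\mu$. By (3.3),
$$-\nabla\rho(u-y)\in\widehat\partial\big(h+q+\eta\|\cdot-u\|\big)(u).$$
Lemma 2.1 provides $x\in U$ and $x^*\in\widehat\partial(h+q)(x)$ with $\|x^*+\nabla\rho(u-y)\|\le2\eta$. Thus $\|x^*\|\le4\beta M$ and $\langle v,x^*\rangle\le5\eta\|v\|\le\varepsilon$. $\square$

The next theorem is the basis of all the calmness criteria below. If each member of a compact convex family can be decreased at rate $c$, then so can the maximum. The idea of selecting an extremal derivative and then perturbing it is in the spirit of Preiss [17].

**Theorem 3.2** *Let $X$ be doubly Asplund, let $\Psi$ be a compact convex family on an open set $U\subset X$, and put $\varphi:=\max\Psi$. Suppose that, for some $c>0$,*
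$$\|x^*\|\ge c\quad\text{whenever }\psi\in\Psi,\ x\in U,\ x^*\in\widehat\partial\psi(x).\tag{3.4}$$
*Then $\inf_{B_r(x_0)}\varphi\le\varphi(x_0)-cr$ for every ball $B_r(x_0)\subset U$.*

**Proof.** Let $L>0$ be a common Lipschitz constant for $\Psi$.

*Step 1: the separable case.* Suppose that $X$ is separable. Then $X^*$ is separable and $X^*\times\mathbb R$ is Asplund. By Lemma 2.3, it suffices to rule out a Fréchet subgradient $\zeta$ of $\varphi$ on $U$ with $\|\zeta\|<c$. Suppose that there is one.

For $s\in[0,1]$ put $\Psi_s:=\{(1-s)\psi+s\varphi\mid\psi\in\Psi\}$. Let $\Gamma\subset X^*\times\mathbb R$ be the norm closure of
$$\{(\xi,s)\mid s\in[0,1],\ \xi\in\widehat\partial h(x)\text{ for some }h\in\Psi_s,\ x\in U\}.$$
Then $(\zeta,1)\in\Gamma$. Since $s(\varphi-\psi)$ is $2Ls$-Lipschitz, Lemma 2.1 and (3.4) give
$$\|\xi\|\ge c-2Ls\quad\text{for all }(\xi,s)\in\Gamma.\tag{3.5}$$

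Choose $a>0$ with $\|\zeta\|+a<c$. Apply Lemma 2.2 to the function $\|\xi\|+as$ on $\Gamma$, starting from $(\zeta,1)$, with the constant $a/4$. We obtain $(\xi_1,s_1)\in\Gamma$ with $\|\xi_1\|<c$ that minimizes over $\Gamma$ the convex function
$$\|\xi\|+as+\tfrac a4\big(\|\xi-\xi_1\|+|s-s_1|\big).$$
By (3.5), $s_1>0$. The last component of every subgradient of this convex function is at least $3a/4$. Lemma 2.1, applied in $X^*\times\mathbb R$, therefore gives $(\xi_0,s_0)\in\Gamma$ with $s_0>0$, together with $v\in X^{**}$ and $b>0$, such that $-(v,b)\in\widehat N((\xi_0,s_0);\Gamma)$. That is,
$$\langle v,\xi-\xi_0\rangle+b(s-s_0)\ge-o\big(\|\xi-\xi_0\|+|s-s_0|\big)\quad\text{for }(\xi,s)\in\Gamma.\tag{3.6}$$

Let $\delta>0$ be small. By the definition of $\Gamma$, there are $s'>\delta$, $h\in\Psi_{s'}$, $x'\in U$ and $\xi'\in\widehat\partial h(x')$ with
$$\|\xi'-\xi_0\|+|s'-s_0|\le\delta^2.$$
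The family $\mathcal Q:=\{\delta(\psi-\varphi)\mid\psi\in\Psi\}$ is compact convex, has Lipschitz constant $2L\delta$, and satisfies $\max\mathcal Q\equiv0$. The convexity of $\Psi$ gives $h+\mathcal Q\subset\Psi_{s'-\delta}$. Applying Lemma 3.1 to $h-\xi'$ and $\mathcal Q$, we find $\xi$ with
$$(\xi,s'-\delta)\in\Gamma,\qquad\|\xi-\xi'\|\le8\beta L\delta,\qquad\langle v,\xi-\xi'\rangle\le\delta^2.$$
At this point of $\Gamma$, the left side of (3.6) is at most $-b\delta+O(\delta^2)$, whereas the right side is $-o(\delta)$. This is impossible for small $\delta$.

*Step 2: the general case.* Let $x\in U$, and let $\tau>0$ be rational with $B_\tau(x)\subset U$. By Lemma 2.3, for each $\psi\in\Psi$ there is $u\in B_\tau(x)$ with
$$\psi(u)<\psi(x)-c\tau+\tau^2.$$
This condition is open in $\psi$. By compactness, there is a finite set $W(x,\tau)\subset B_\tau(x)$ that contains a suitable $u$ for every $\psi$.

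Construct by induction a countable $\mathbb Q$-linear subspace $Z\ni x_0$ that contains all the sets $W(x,\tau)$ with $x\in Z\cap U$. Put $X_0:=\mathrm{cl}\,Z$. Approximating a given $x\in X_0\cap U$ within $\tau^2$ by a point of $Z$, we see that (2.2) holds for each $\psi\in\Psi$ with points $u_j\in X_0$. Hence the restrictions of the functions $\psi$ to $X_0\cap U$ satisfy (3.4). Step 1, applied in $X_0$, completes the proof. $\square$

Applying Theorem 3.2 to the shifted family $\Psi-\zeta$ shows that every Fréchet subgradient $\zeta$ of $\varphi$ is a *norm* limit of Fréchet subgradients of members of $\Psi$. This replaces the weak* approximation in [14].

We turn to the implicit multifunction generated by $F:P\times X\rightrightarrows Y$, namely
$$G(p):=\{x\in X\mid0\in F(p,x)\}.$$
Let $\bar x\in G(\bar p)$ and $F_{\bar p}:=F(\bar p,\cdot)$. The constant $c[F_{\bar p}](\bar x,0)$ of [5] is the limit, as $\delta\downarrow0$, of the infimum of $\|x^*\|$ over $x^*\in\widehat D^*F_{\bar p}(x,y)(y^*)$, where
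$$x\in B_\delta(\bar x)\setminus G(\bar p),\quad y\in F_{\bar p}(x)\cap\delta B_Y,\quad\|y^*\|=1,\quad\big|\langle y^*,y\rangle-\|y\|\big|<\delta.$$

Suppose that $F_{\bar p}(x)=g(x)+D$, where $g$ is Lipschitz near $\bar x$ and $D\subset Y$ is closed. As in [21, 12], we test fewer points and functionals. Call $(x,y,y^*)$ *$\delta$-admissible* if $x\in B_\delta(\bar x)\setminus G(\bar p)$, $y\in F_{\bar p}(x)$, $\|y^*\|=1$, and
$$\|y\|\le(1+\delta)\,\mathrm{dist}(0,F_{\bar p}(x)),\qquad\langle y^*,y\rangle\ge(1-\delta)\|y\|.$$
Taking infima over the $\delta$-admissible triples, define
$$\begin{aligned}
c_0[g,D](\bar x)&:=\lim_{\delta\downarrow0}\inf\{\|x^*\|\mid x^*\in\widehat D^*g(x)(y^*)\},\\
c_1[g,D](\bar x)&:=\lim_{\delta\downarrow0}\inf\{\|x^*\|\mid x^*\in\widehat D^*F_{\bar p}(x,y)(y^*)\}.
\end{aligned}$$
Admissible vectors $y$ tend to $0$ with $\delta$, and hence $c_1[g,D](\bar x)\ge c[F_{\bar p}](\bar x,0)$.

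**Theorem 3.3** *Let $X$ be doubly Asplund, let $Y$ be any Banach space, and let $0\in F(\bar p,\bar x)$. Assume that:*

(i) *$F_{\bar p}(x)=g(x)+D$, where $g$ is Lipschitz near $\bar x$ and $D$ is closed;*

(ii) *for some $\ell>0$, one has $F(p,x)\subset F(\bar p,x)+\ell d(p,\bar p)B_Y$ for all $(p,x)$ near $(\bar p,\bar x)$;*

(iii) *either $0<c<c_0[g,D](\bar x)$, or $D$ is convex and $0<c<c_1[g,D](\bar x)$.*

*Then $G$ is calm at $(\bar p,\bar x)$ with modulus $\ell/c$. In particular, for convex $D$ this holds whenever $0<c<c[F_{\bar p}](\bar x,0)$.*

**Proof.** Choose $c<c'<c''$ and $\delta>0$ so that the relevant infimum over $\delta$-admissible triples exceeds $c''$, and $g$ is Lipschitz on $B_\delta(\bar x)$ with some constant $L>0$. Put $\varphi(x):=\mathrm{dist}(-g(x),D)$. By (ii), $\varphi(x)\le\ell d(p,\bar p)$ for $(p,x)\in\mathrm{gph}\,G$ near $(\bar p,\bar x)$. It is therefore enough to prove that
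$$c'\,\mathrm{dist}(x,G(\bar p))\le\varphi(x)\quad\text{for all }x\in B_{\delta/3}(\bar x).$$

Suppose that this fails at some $x$. Lemma 2.2 gives a point $x_0$ that minimizes $\varphi+c'\|\cdot-x_0\|$ over $B_\delta(\bar x)$ and satisfies
$$\|x_0-x\|<\mathrm{dist}(x,G(\bar p))\le\delta/3.$$
Thus $x_0$ is interior to $B_\delta(\bar x)$ and $x_0\notin G(\bar p)$. Since $D$ is closed, $\varphi(x_0)>0$.

For small $r>0$, choose $z\in D$ with $\|g(x_0)+z\|\le\varphi(x_0)+r^2$. Let $C:=\{z\}$ in the first case of (iii), and $C:=D$ in the second. By convex duality,
$$\varphi_C(u):=\mathrm{dist}(-g(u),C)=\max\big\{\langle y^*,g(u)\rangle+t\ \big|\ \|y^*\|\le1,\ t\le\textstyle\inf_Cy^*\big\}.$$
Let $U$ be the open ball of radius $2r$ about $x_0$. For $u\in U$, the maximum is unchanged if we also require
$$\langle y^*,g(x_0)\rangle+t\ge\varphi(x_0)-4Lr.$$
The remaining pairs $(y^*,t)$ form a convex weak* compact set. The corresponding functions thus form a compact convex family on $U$ with maximum $\varphi_C$. Furthermore,
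$$\inf_{B_r(x_0)}\varphi_C\ge\varphi(x_0)-c'r\ge\varphi_C(x_0)-(c'+r)r.$$
By Theorem 3.2, for one of these pairs the function $\langle y^*,g\rangle$ has a Fréchet subgradient on $U$ of norm less than $c'+2r$. This $y^*$ satisfies
$$\varphi(x_0)-4Lr\le\langle y^*,g(x_0)\rangle+\inf_Cy^*\le\langle y^*,g(x_0)+z\rangle\le\varphi(x_0)+r^2.\tag{3.7}$$

Put $\varepsilon:=(4Lr+r^2)^{1/2}$. By (3.7) and (F2), there are $z_r\in C\cap B_\varepsilon(z)$ and $y_r^*\in B_\varepsilon(y^*)$ such that $z_r$ minimizes $y_r^*$ over $C$. The function $\langle y^*-y_r^*,g\rangle$ is $L\varepsilon$-Lipschitz. Hence Lemma 2.1 gives $x_r\in U$ and $x_r^*\in\widehat\partial\langle y_r^*,g\rangle(x_r)$ with
$$\|x_r^*\|\le c'+2r+2L\varepsilon.$$
Set $y_r:=g(x_r)+z_r$. Then $x_r^*\in\widehat D^*g(x_r)(y_r^*)$. In the second case of (iii), we also have $x_r^*\in\widehat D^*F_{\bar p}(x_r,y_r)(y_r^*)$.

As $r\downarrow0$, the numbers $\varphi(x_r)$, $\|y_r\|$ and $\langle y_r^*,y_r\rangle$ all tend to $\varphi(x_0)>0$. Since $\|y_r^*\|\le1+\varepsilon$, it follows that $\|y_r^*\|\to1$. For small $r$, the triple $(x_r,y_r,y_r^*/\|y_r^*\|)$ is therefore $\delta$-admissible, while $\|x_r^*\|/\|y_r^*\|<c''$. This contradicts the choice of $\delta$. $\square$

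**Remark 3.4** For nonconvex $D$, the constant of [5] cannot replace $c_0$, even when $X=\mathbb R$. Let $Z$ be a non-Asplund space with a nowhere Fréchet differentiable norm $|\cdot|$. In $Y=Z\times\mathbb R$, the set $D:=\{(z,t)\mid t\ge-|z|\}$ has no nonzero Fréchet normals. For $F(p,x):=(0,x^2-p)+D$ with $p\ge0$, we thus have $c[F_0](0,0)=\infty$. Yet $G(p)=[-\sqrt p,\sqrt p\,]$ is not calm at $(0,0)$.

Following [5], put $H(p,x):=\mathcal F(p)-f(p,x)$, so that $\mathcal S(p)=\{x\mid0\in H(p,x)\}$.

**Theorem 3.5** *Let $X$ be doubly Asplund, let $Y$ be any Banach space, and let $\bar x\in\mathcal S(\bar p)$. Assume that:*

(i) *$f_{\bar p}$ is Lipschitz near $\bar x$ and $\mathcal F(\bar p)$ is closed;*

(ii) *for some $\ell>0$, one has $H(p,x)\subset H(\bar p,x)+\ell d(p,\bar p)B_Y$ for all $(p,x)$ near $(\bar p,\bar x)$;*

(iii) *$0<c<c_0[-f_{\bar p},\mathcal F(\bar p)](\bar x)$.*

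*Then $\mathcal S$ is calm at $(\bar p,\bar x)$ with modulus $\ell/c$.*

**Proof.** Apply Theorem 3.3 to $H$, with $g=-f_{\bar p}$ and $D=\mathcal F(\bar p)$. $\square$

Assumption (ii) involves the efficient points of the perturbed problems. When $K$ has nonempty interior, there is a criterion that avoids them. Fix $e$ with $e+B_Y\subset K$, and let
$$\Lambda:=\{y^*\in Y^*\mid y^*\ge0\text{ on }K,\ \langle y^*,e\rangle=1\}.$$
This is a nonempty convex weak* compact subset of $B_{Y^*}$, and it generates the dual cone of $K$. Define
$$c_K[f_{\bar p}](\bar x):=\lim_{\delta\downarrow0}\inf\big\{\|x^*\|\ \big|\ x^*\in\widehat D^*f_{\bar p}(x)(y^*),\ x\in B_\delta(\bar x)\setminus\mathcal S(\bar p),\ y^*\in\Lambda\big\}.$$

**Theorem 3.6** *Let $X$ be doubly Asplund, let $Y$ be any Banach space, let $\mathrm{int}\,K\ne\emptyset$, and let $\bar x\in\mathcal S(\bar p)$. Assume that:*

(i) *$f_{\bar p}$ is Lipschitz near $\bar x$;*

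(ii) *for some $\ell>0$, one has $\|f(p,x)-f(\bar p,x)\|\le\ell d(p,\bar p)$ for all $(p,x)$ near $(\bar p,\bar x)$;*

(iii) *$0<c<c_K[f_{\bar p}](\bar x)$.*

*Then $\mathcal S$ is calm at $(\bar p,\bar x)$ with modulus $2\ell/c$.*

**Proof.** Choose $c'>c$ and $\delta>0$ so that the infimum defining $c_K$ exceeds $c'$, and (i) and (ii) hold on the balls of radius $\delta$. Let $d(p,\bar p)\le\delta$ and $x\in\mathcal S(p)\cap B_{\delta/2}(\bar x)$. Put $R:=\mathrm{dist}(x,\mathcal S(\bar p))\le\delta/2$. It suffices to show that $c'R\le2\ell d(p,\bar p)$, and we may assume $R>0$.

The functions $u\mapsto\langle y^*,f_{\bar p}(u)-f_{\bar p}(x)\rangle$, $y^*\in\Lambda$, form a compact convex family on the open ball of radius $R$ about $x$. This ball misses $\mathcal S(\bar p)$, so (3.4) holds with the constant $c'$. For $0<r<R$, Theorem 3.2 and (ii) give
$$\inf_{u\in B_r(x)}\max_{y^*\in\Lambda}\langle y^*,f(p,u)-f(p,x)\rangle\le-c'r+2\ell d(p,\bar p).$$
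The left side is nonnegative. Otherwise $f(p,u)-f(p,x)\in-K\setminus\{0\}$ for some $u$, contrary to $x\in\mathcal S(p)$. Letting $r\uparrow R$ completes the proof. $\square$

Comparing a uniform improvement of all criteria with the size of the perturbation is a familiar device; compare [3] and the merit functions in [11, 19]. The new ingredient is Theorem 3.2, which produces that improvement from Fréchet coderivatives for arbitrary $Y$.

We next show that the assumption on $X$ cannot be weakened. The construction combines a variant of Stegall's condensation argument [18] with a tree embedding of the kind used in [4, 2].

**Lemma 3.7** *If a Banach space $E$ is not doubly Asplund, there is a compact convex family $\Psi$ on $E$ such that:*

(a) *$\psi(0)=0$ for all $\psi\in\Psi$, and $(\max\Psi)(z)>0$ for all $z\ne0$;*

(b) *every Fréchet subgradient of every $\psi\in\Psi$ has norm at least $1/2$.*

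**Proof.** Suppose first that $E$ is not Asplund. Take a nowhere Fréchet differentiable equivalent norm $|\cdot|$. Let $\Psi$ consist of the functions $2\langle z^*,\cdot\rangle-|\cdot|$, where $z^*$ ranges over the dual unit ball of this norm. These functions have no Fréchet subgradients, and their maximum is $|\cdot|$.

Now let $E$ be Asplund. It has a closed subspace $Z$ with $Z^*$ separable and $Z^{**}$ nonseparable.

*Step 1: a subset of $Z^{**}$.* By Riesz's lemma and transfinite induction, $B_{Z^{**}}$ contains an uncountable set whose points are at mutual distance at least $1/2$. This ball is compact and metrizable in the weak* topology. After removing countably many points, we obtain a nonempty set $A$ all of whose nonempty relatively weak* open subsets are uncountable.

Each such subset contains a point at distance greater than $1/5$ from any prescribed finite-dimensional subspace. Otherwise that subspace would contain an infinite bounded $1/10$-separated set.

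*Step 2: embedding a tree.* Let $\mathbb T$ be the tree of finite sequences with entries in $\mathbb N\times\{-1,1\}$. Write $s\preceq t$ if $s$ is an initial segment of $t$, and put $\chi(s,t):=1$ in that case and $\chi(s,t):=0$ otherwise. The children of $t$ are denoted by $t_k^\pm$, $k\in\mathbb N$. The edge from $t$ to $s=t_k^\pm$ has length $\lambda_s:=2^{-k}$. Let $d_{\mathbb T}$ be the path metric.

Enumerate $\mathbb T$ so that parents precede their children, and choose any $v_\emptyset\in A$. For $t\ne\emptyset$ we construct $v_t\in A$, $w_t\in B_Z$ and $z_t^*\in5B_{Z^*}$ such that
$$|\langle v_t,z_s^*\rangle-\chi(s,t)|<\tfrac14,\qquad|\langle z_s^*,w_t\rangle-\chi(s,t)|<\tfrac14\tag{3.8}$$
whenever the terms are defined.

Suppose that all nodes before $t$ have been treated. The first inequalities in (3.8), for the earlier nodes $s\ne\emptyset$, restrict $v_t$ to a relatively weak* open subset of $A$. This subset is nonempty, since it contains the vector $v$ assigned to the parent of $t$. By Step 1, choose $v_t$ in it at distance greater than $1/5$ from the span $N$ of all earlier vectors $v_s$ and $w_s$.

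The subspace $N$ is finite-dimensional, hence weak* closed. There is therefore $z_t^*\in5B_{Z^*}$ that annihilates $N$ and satisfies $\langle v_t,z_t^*\rangle=1$. Finally, Goldstine's theorem gives $w_t\in B_Z$ close enough to $v_t$ on the finitely many functionals constructed so far. This preserves (3.8).

Define
$$\iota(t):=\sum_{\emptyset\ne s\preceq t}\lambda_sw_s.$$
Let $t\ne t'$ have last common ancestor $b$, where we may assume $d_{\mathbb T}(b,t)\ge d_{\mathbb T}(t,t')/2$. Let $s$ be the child of $b$ on the path to $t$. By (3.8),
$$\langle z_s^*,\iota(t)-\iota(t')\rangle\ge d_{\mathbb T}(b,t)-\tfrac14d_{\mathbb T}(t,t')\ge\tfrac14d_{\mathbb T}(t,t').$$
Consequently,
$$\tfrac1{20}d_{\mathbb T}(t,t')\le\|\iota(t)-\iota(t')\|\le d_{\mathbb T}(t,t').\tag{3.9}$$

*Step 3: the family.* Put $T:=\iota(\mathbb T)$. Let $\Psi'$ be the set of all $40$-Lipschitz functions $h$ on $E$ with $h(0)=0$ and
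$$\tfrac12\big[h(\iota(t_k^+))+h(\iota(t_k^-))\big]\le h(\iota(t))-2^{-k}\quad\text{for all }t,k.\tag{3.10}$$
This set is convex and compact under pointwise convergence.

For $y\in\mathbb T$, define $h_y$ on $T$ by
$$h_y(\iota(t)):=-2\min_{s\preceq y}d_{\mathbb T}(t,s).$$
At most one of the nodes $t_k^\pm$ lies on the path to $y$, so $h_y$ satisfies (3.10). By (3.9) it is $40$-Lipschitz on $T$, and it therefore extends to a member of $\Psi'$. Since $h_y(\iota(y))=0$ for every $y$, we have $\max\Psi'\ge-40\,\mathrm{dist}(\cdot,T)$. Thus
$$\Psi:=\big\{h+41\,\mathrm{dist}(\cdot,T)+\tfrac12\|\cdot\|\ \big|\ h\in\Psi'\big\}$$
satisfies (a).

To check (b), fix $\psi\in\Psi$ and $z\in E$, and let $\tau=2^{-k}$ be small. If $z\notin\mathrm{cl}\,T$, move the distance $\tau$ toward a point of $T$ that is nearest to $z$ up to $\tau^2$. If $z\in\mathrm{cl}\,T$, choose $t$ with $\|\iota(t)-z\|\le\tau^2$, and take whichever of the points $\iota(t_k^\pm)$ gives the smaller value of $h$. In either case the resulting point $u$ satisfies
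$$\|u-z\|\le\tau+\tau^2,\qquad\psi(u)\le\psi(z)-\tau/2+O(\tau^2).$$
Now (b) follows from (2.2). $\square$

**Theorem 3.8** *Let $X$ be a Banach space that is not doubly Asplund. There are a compact Hausdorff space $Q$ and a locally Lipschitz mapping $f:[0,\infty)\times X\to Y:=C(Q)$ with the following properties at $(\bar p,\bar x)=(0,0)$, where $K$ is the cone of nonnegative functions.*

(a) *All assumptions of Theorem 3.6 except the one on $X$ hold, but $\mathcal S$ is not calm.*

(b) *For $F(p,x):=f(p,x)+K$, all assumptions of Theorem 3.3 except the one on $X$ hold, and even $c[F_0](0,0)\ge1/2$, but $G$ is not calm.*

*Hence each of Theorems 3.3 and 3.6 is valid on a given space $X$ for all Banach spaces $Y$ if and only if $X$ and $X^*$ are Asplund.*

**Proof.** Write $X=E\oplus\mathbb Ra$, where $E$ is a closed hyperplane. Then $E$ is not doubly Asplund, because it meets each subspace of $X$ in codimension at most one. Let $Q:=\Psi$ be the family from Lemma 3.7, with the topology of pointwise convergence. Define
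$$f(p,z+\tau a)(\psi):=\psi(z)+\tau^4-p\tau\qquad(z\in E,\ \tau\in\mathbb R,\ \psi\in Q).$$
This mapping is locally Lipschitz, and assumptions (i) and (ii) of both theorems hold.

Take $e\equiv1$. The set $\Lambda$ consists of the positive functionals of norm one, that is, of the Radon probability measures on $Q$. For $y^*\in\Lambda$, the barycenter $\bar\psi$ of $y^*$ belongs to the compact convex set $\Psi$, and
$$\langle y^*,f(0,z+\tau a)\rangle=\bar\psi(z)+\tau^4.$$
Any Fréchet subgradient of this function restricts on $E$ to a Fréchet subgradient of $\bar\psi$. It therefore has norm at least $1/2$. By (2.1) and the statement following it,
$$c_K[f_0](0)\ge\tfrac12,\qquad c[F_0](0,0)\ge\tfrac12.$$

The function $\tau^4-p\tau$ has the unique minimizer $\tau_p=(p/4)^{1/3}$. Suppose that $f(p,z+\tau a)\le f(p,\tau_pa)$ pointwise on $Q$. Then $(\max\Psi)(z)\le0$, so $z=0$, and then $\tau=\tau_p$. Thus $\tau_pa\in\mathcal S(p)$ for all $p\ge0$.

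When $p=0$, a point $z+\tau a$ with $\tau\ne0$ is dominated by $z$. Hence $\mathcal S(0)\subset E$. Similarly, $G(0)=\{0\}$ and $\tau_pa\in G(p)$. Since $\tau_p\to0$ and $\tau_p/p\to\infty$ as $p\downarrow0$, neither $\mathcal S$ nor $G$ is calm at $(0,0)$. $\square$

In $c_0$, the family of Lemma 3.7 can be written down explicitly.

**Example 3.9** For $z\in c_0$ and $\omega\in\{-1,1\}^{\mathbb N}$, put $h_\omega(z):=\inf_n\omega_nz_n$. This expression is continuous in $\omega$ and $1$-Lipschitz in $z$, and $\max_\omega h_\omega\equiv0$.

Given $z$ and $\tau>0$, choose $N$ with $|z_n|\le\tau^2$ for $n\ge N$. Define $u^\pm$ by
$$u_n^\pm:=z_n+\tau\,\mathrm{sign}\,z_n\ \ (n<N),\qquad u_N^\pm:=\pm\tau,\qquad u_n^\pm:=z_n\ \ (n>N).$$
If $h_\omega(z)<-\tau^2$, both values $h_\omega(u^\pm)$ are at most $h_\omega(z)-\tau$. Otherwise one of them is at most $-\tau$ and the other is at most $0$. In all cases,
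$$\tfrac12\big[h_\omega(u^+)+h_\omega(u^-)\big]\le h_\omega(z)-\tau/2+\tau^2.$$
By (2.2), the functions $2\int h_\omega\,d\pi(\omega)+\frac12\|\cdot\|$, where $\pi$ ranges over the probability measures on $\{-1,1\}^{\mathbb N}$, form a family as in Lemma 3.7.

The last example applies Theorem 3.6 with an infinite-dimensional decision space and a non-Asplund image space.

**Example 3.10** Let $X$ be an infinite-dimensional Hilbert space, and let $C\subset X$ be a closed set containing $\bar x=0$. Take $Y=\ell^\infty(B_X)$ with its nonnegative cone and $e\equiv1$. Suppose that
$$f(\bar p,x)(t)=\langle t,x\rangle+2\,\mathrm{dist}(x,C),\qquad t\in B_X.$$
The inequality $f(\bar p,u)\le f(\bar p,x)$ means that
$$\|u-x\|+2\,\mathrm{dist}(u,C)\le2\,\mathrm{dist}(x,C).$$
It follows that $\mathcal S(\bar p)=C$.

For $y^*\in\Lambda$, the function $\langle y^*,f_{\bar p}\rangle$ is $2\,\mathrm{dist}(\cdot,C)$ plus a linear functional of norm at most one. Fréchet subgradients of the distance function have norm one outside $C$, so $c_K[f_{\bar p}](0)\ge1$. Hence $\mathcal S$ is calm at $(\bar p,0)$ for every perturbation satisfying assumption (ii) of Theorem 3.6, including perturbations that are discontinuous in $x$.

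The use of Fréchet subgradients matters here. Take $C=\{0\}\cup\{2^{-k}a\mid k\in\mathbb N\}$ with $a\ne0$. The Clarke subdifferential of the component $t=0$ contains zero at every midpoint of two consecutive points $2^{-k}a$ and $2^{-k-1}a$. The same test with Clarke subgradients would therefore give the constant zero.
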